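\documentclass[10pt]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{game}{Game}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Duopoly Equilibria in Dynamic Spectrum Leasing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the equilibrium
characterization of Duan, Huang, and Shou for two operators that lease
spectrum at different positive costs and then compete in prices. As in
their work, strategies are pure, and the total lease is restricted to the
range that supports a positive pricing equilibrium. We settle the pricing
stage without dividing the capacities into regions, and the leasing stage
without computing best responses. In the high signal-to-noise ratio (SNR)
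regime, all leasing equilibria follow from one condition that compares an
operator's market share with its profit margin. The same condition and one
polynomial identity show that competition loses at most $25\%$ of the
coordinated profit in that regime, a sharp bound whose original derivation
used numerical minimization. The method also determines all equilibria of
the corresponding game in the general SNR regime.
\end{abstract}

\section{Introduction}

Licensed spectrum is often idle, and dynamic leasing allows a secondary
operator to rent it for a short time and resell it to users. When two
operators serve the same users, each must decide how much to lease while
anticipating the price competition that will follow.

Duan, Huang, and Shou \cite{DHS} modeled this situation as a three-stage
game. The operators lease bandwidth in Stage I and set prices in Stage II,
and the users buy in Stage III. The main result of \cite{DHS}, stated there
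as Theorems 1 and 2, lists the pure equilibria in the high SNR regime, with
Stage I restricted to leases that support a positive equilibrium price.
Depending on the costs, the operators split a fixed total bandwidth, or
share the market at a unique equilibrium, or one of them stays out.

The proof in \cite{DHS} proceeds by enumeration. It examines six capacity
regions to exclude unequal prices, and revisits them to find the equilibria
with equal prices. It then derives a best-response table with four cases and
checks twelve combinations of best responses. We show that \emph{none of
these enumerations is needed if an outcome is described by its price and the
operators' market shares}.

The paper provides the following.
\begin{itemize}
\item \emph{One pricing argument for all positive leases}: A positive
equilibrium price must clear the market. A clearing price is an equilibrium
exactly when it is at least the price that maximizes market revenue
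(Theorem~\ref{thm:pricing}).

\item \emph{One leasing condition for all positive costs}: In the high SNR
regime, an active operator's share is at most its margin, with equality
unless the total lease is at its cap. Adding the two operators' conditions
gives the price, and then all three cost regimes
(Theorem~\ref{thm:leasing}).

\item \emph{An analytic proof of the $25\%$ bound}: The same condition bounds
the high SNR profit loss in all cost regimes at once
(Theorem~\ref{thm:loss}).

\item \emph{The same proof for general SNR}: After a change of variable, the
arguments apply to the exact Shannon rate. They give all equilibria of the
capped leasing game, for which \cite{DHS} gave qualitative properties
(Theorem~\ref{thm:general}).
\end{itemize}
The proofs use only one-variable calculus and rely on no cited result.

After reviewing earlier work, we recall the model in
Section~\ref{sec:model} and solve it in Section~\ref{sec:backward}.
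Section~\ref{sec:summary} collects the consequences,
Section~\ref{sec:general} treats general SNR, and
Section~\ref{sec:impact} compares competition with coordination.
Section~\ref{sec:conclusion} concludes.

\subsection{Related Work}

The model and the high SNR results are due to \cite{DHS}. Ref.~\cite{Jia}
had earlier studied joint spectrum acquisition and pricing in a duopoly. The
authors of \cite{DHS} returned to the subject in \cite{DHSjournal,DHSbook}.
We have not examined those two texts, and our comparisons of proofs refer to
\cite{DHS}.

Stage II is a Bertrand--Edgeworth game with proportional rationing. The
undercutting and price-raising deviations that we use go back to Edgeworth,
and the role of the clearing price and of demand elasticity is well known
(e.g., \cite{AllenHellwig,Tasnadi,Vives}). We claim no new idea for this
stage. Refs.~\cite{KS} and \cite{DD} studied capacity choice followed by
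possibly mixed pricing, and \cite{DD} showed that the outcome depends on the
rationing rule.

Stage I is a Cournot game with a shared constraint in the sense of
\cite{Rosen}. Ref.~\cite{Cach} studied the solution sets of constrained games
of this kind through variational inequalities. Expressing a firm's
equilibrium output through the aggregate is an idea of
\cite{Selten,SY}, and its formulation in terms of shares is developed in
\cite{CH}. We borrow this idea. Our addition is to write it as a single
condition that covers both market exit and the shared cap, and to use that
condition for the profit bound as well.

Ref.~\cite{TX} bounded the profit loss in general Cournot oligopolies, with
bounds that are tight for affine demand. Here demand is exponential, and the
worst case arises where the shared cap binds.

\section{Network Model}\label{sec:model}

Two operators, indexed by $i,j\in\{1,2\}$ with $i\ne j$, serve a finite
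nonempty set of users. We write $x^+=\max(x,0)$ and use the following
notation.
\begin{itemize}
\item \emph{Costs $C_i$}: the leasing costs per unit bandwidth, labeled so
that $0<C_1\le C_2$.
\item \emph{Leases $B_i\ge0$}: the bandwidths chosen simultaneously in
Stage I. Their total is $S=B_1+B_2$.
\item \emph{Prices $p_i\ge0$}: the unit prices chosen simultaneously in
Stage II.
\item \emph{Wireless characteristics $g_k>0$}: user $k$'s transmission power
times its channel gain, divided by the noise density. Their total is
$G=\sum_k g_k$.
\end{itemize}
With bandwidth $w$, user $k$ obtains the rate $w\ln(1+g_k/w)$. The
\emph{high SNR regime} replaces this by $w\ln(g_k/w)$. We work in that regime
except in Section~\ref{sec:general} and its proof. All equilibria are in pure
strategies.

\section{Backward Induction of the Game}\label{sec:backward}

\subsection{Users' Demands in Stage III}

At price $p$, user $k$ maximizes the strictly concave payoff
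$w\ln(g_k/w)-pw$. Its demand and its resulting payoff both equal
$g_ke^{-1-p}$, and its SNR is $e^{1+p}$. The total demand and its inverse are
\begin{equation}\label{eq:D}
D(p)=Ge^{-1-p},\qquad P(S)=\ln(G/S)-1.
\end{equation}
The market revenue $pD(p)$ increases strictly up to $p=1$ and decreases
strictly afterwards.

Users approach the cheaper operator first, and the fraction that it cannot
serve turns to the other. At equal prices demand splits evenly, and any
overflow moves to the rival. As in \cite{DHS}, operator $i$'s realized
demand is thus defined as $Q_i=\min(B_i,A_i)$, where
\begin{equation}\label{eq:A}
A_i=\begin{cases}
D(p_i), & p_i<p_j,\\
\max\bigl(D(p_i)/2,\;D(p_i)-B_j\bigr), & p_i=p_j,\\
\bigl(1-B_j/D(p_j)\bigr)^+D(p_i), & p_i>p_j.
\end{cases}
\end{equation}
At a common price $p$ this gives
\begin{equation}\label{eq:tie}
Q_1+Q_2=\min(S,D(p)).
\end{equation}
Operator $i$'s profit is $\pi_i=p_iQ_i-C_iB_i$.

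\subsection{Operators' Prices in Stage II}

\begin{game}[Pricing Game]\label{game:pricing}
Given $(B_1,B_2)$, each operator $i$ chooses $p_i\ge0$ to maximize its
revenue $p_iQ_i$.
\end{game}

\begin{theorem}\label{thm:pricing}
Let $B_1,B_2>0$. Game~\ref{game:pricing} has the following equilibria.
\begin{itemize}
\item \emph{Low investment} ($S\le Ge^{-2}$): the only equilibrium is
$p_1=p_2=P(S)$, with profits
\begin{equation}\label{eq:profit}
\pi_i=B_i\bigl(P(S)-C_i\bigr).
\end{equation}
\item \emph{Medium investment} ($S>Ge^{-2}$ and $\min(B_1,B_2)<Ge^{-1}$):
no equilibrium exists.
\item \emph{High investment} ($\min(B_1,B_2)\ge Ge^{-1}$): the only
equilibrium is $p_1=p_2=0$, and both profits are negative.
\end{itemize}
\end{theorem}

Appendix~\ref{app:pricing} contains the proof. Its key point is that an
operator who raises its price above the clearing level keeps the fixed
fraction $B_i/S$ of the market, and so faces a monopolist's incentives.

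Positive leases are also assumed in \cite[Proposition 1]{DHS}, on which the
original proof rests. The assumption is needed because an operator with no
bandwidth is indifferent among all prices. Formula \eqref{eq:profit},
however, extends to this boundary. If $B_j=0<B_i\le Ge^{-2}$, operator $i$
earns $p_i\min(B_i,D(p_i))$, which increases up to $P(B_i)\ge1$ and decreases
afterwards. An operator that leases nothing has profit zero.

\subsection{Operators' Leases in Stage I}

Following \cite{DHS}, we confine Stage I to the low investment range.

\begin{game}[Investment Game]\label{game:leasing}
The feasible profiles are those with $B_1,B_2\ge0$ and $S\le Ge^{-2}$. Such a
profile is an equilibrium if each $B_i$ maximizes \eqref{eq:profit} over
$[0,Ge^{-2}-B_j]$.
\end{game}

The profile $(0,0)$ is not an equilibrium, since $P(S)\to\infty$ as $S\to0$.
Every other feasible profile can be written uniquely as
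\begin{equation}\label{eq:coords}
B_i=s_iD(p),\quad p\ge1,\quad s_i\ge0,\quad s_1+s_2=1.
\end{equation}
Here $p$ is the resulting price, $s_i$ is operator $i$'s \emph{share}, and
$p-C_i$ is its \emph{margin}.

\begin{proposition}\label{prop:share}
The profile \eqref{eq:coords} is an equilibrium of Game~\ref{game:leasing} if
and only if, for $i=1,2$,
\begin{equation}\label{eq:share}
s_i\le(p-C_i)^+,\quad\text{with equality if }p>1.
\end{equation}
\end{proposition}

Since the shares add up to one, this condition determines the price and
leads to the main theorem.

\begin{theorem}\label{thm:leasing}
Let $0<C_1\le C_2$. Every equilibrium of Game~\ref{game:leasing} has the
price
\begin{equation}\label{eq:pstar}
p^*=\max\left\{1,\;\min\left(1+C_1,\frac{1+C_1+C_2}{2}\right)\right\}.
\end{equation}
The equilibria are exactly the following.
\begin{itemize}
\item \emph{Low costs} ($C_1+C_2\le1$): all profiles
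\[
(B_1,B_2)=(\rho,1-\rho)\,Ge^{-2},\quad C_2\le\rho\le1-C_1,
\]
with profits $\pi_i=B_i(1-C_i)$.
\item \emph{High comparable costs} ($C_1+C_2>1$ and $C_2-C_1\le1$): the
single profile
\[
B_i=\frac{1+C_j-C_i}{2}\,Ge^{-(C_1+C_2+3)/2},
\]
with profits
\[
\pi_i=\left(\frac{1+C_j-C_i}{2}\right)^2Ge^{-(C_1+C_2+3)/2}.
\]
\item \emph{High incomparable costs} ($C_2-C_1>1$): the single profile
$(B_1,B_2)=(Ge^{-2-C_1},0)$, with profits $\pi_1=Ge^{-2-C_1}$ and $\pi_2=0$.
\end{itemize}
\end{theorem}

Appendices~\ref{app:share} and \ref{app:leasing} contain the two proofs. The
low costs family is infinite when $C_1+C_2<1$. On the line $C_1+C_2=1$ it is
a single point, a small exception to the count given in \cite{DHS}.

\section{Summary of the Equilibria}\label{sec:summary}

Table~\ref{tab:eq} restates Theorem~\ref{thm:leasing} in terms of the price
and operator 1's share. The other quantities follow from \eqref{eq:profit},
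\eqref{eq:coords}, and the Stage III formulas. We recover the following
observations of \cite{DHS}.

\begin{table}[t]
\centering
\caption{Equilibrium Prices and Shares ($0<C_1\le C_2$)}
\label{tab:eq}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
Costs & Price $p^*$ & Share $s_1$\\\hline\hline
Low & $1$ & any in $[C_2,1-C_1]$\\\hline
High comparable & $\frac{1+C_1+C_2}{2}$ & $\frac{1+C_2-C_1}{2}$\\\hline
High incomparable & $1+C_1$ & $1$\\\hline
\end{tabular}
\end{table}

\begin{observation}\label{ob:scale}
The equilibrium price and the set of equilibrium shares depend only on the
costs. The leases scale linearly with $G$.
\end{observation}

\begin{observation}\label{ob:users}
All users have the same SNR. User $k$'s demand and payoff are proportional
to $g_k$.
\end{observation}

\begin{observation}\label{ob:costs}
Raising a cost weakly raises the price and the SNR, and weakly lowers the
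users' payoffs. The changes are strict if the total lease was below its cap
and the operator concerned had a positive share.
\end{observation}

\section{Equilibria in the General SNR Regime}\label{sec:general}

Now let user $k$'s payoff be $w\ln(1+g_k/w)-pw$. In the variable
$z=g_k/(g_k+w)\in(0,1)$, the first-order condition of this strictly concave
problem reads
\begin{equation}\label{eq:z}
p=-\ln(1-z)-z=\sum_{n\ge2}\frac{z^n}{n}.
\end{equation}
Thus $z$ is the same for all users, and increases from $0$ to $1$ as $p$ runs
over $(0,\infty)$. User $k$ has demand $g_k(1-z)/z$, SNR $z/(1-z)$, and
payoff $g_k(1-z)$. We keep the rule \eqref{eq:A}, now with
\[
D(p)=G(1-z)/z,\qquad D(0)=\infty,\qquad P=D^{-1}.
\]
Since $dp/dz=z/(1-z)$, we have $D'(p)=-D(p)/z^2$.

For a cost $C\ge0$, the role of the margin is taken by
\begin{equation}\label{eq:sigma}
\sigma_C(p)=\frac{p-C}{z^2}
=\sum_{n\ge2}\frac{z^{n-2}}{n}-\frac{C}{z^2}.
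\end{equation}
The series shows that $\sigma_C$ is continuous, strictly increasing, and
unbounded above, and that $\sigma_0(p)\to1/2$ as $p\to0$. Hence
$\sigma_0(p_{th})=1$ for a unique price $p_{th}$. Put $B_{th}=D(p_{th})$.
These are the thresholds $p_{th}\approx0.468$ and $B_{th}\approx0.462G$ of
\cite{DHS}. Their numerical values are not used below.

\begin{theorem}\label{thm:general}
Consider the general SNR regime with $0<C_1\le C_2$, and replace the cap
$Ge^{-2}$ in Game~\ref{game:leasing} by $B_{th}$.
\begin{itemize}
\item \emph{Pricing}: Let $B_1,B_2>0$. If $S\le B_{th}$, the only equilibrium
is $p_1=p_2=P(S)$. Otherwise there is none.
\item \emph{Leasing with $C_1+C_2\le p_{th}$}: The equilibria are exactly the
profiles $(\rho,1-\rho)B_{th}$ with $C_2/p_{th}\le\rho\le1-C_1/p_{th}$.
\item \emph{Leasing with $C_1+C_2>p_{th}$}: The only equilibrium is
$B_i=\sigma_{C_i}(p)^+D(p)$, where $p>p_{th}$ is the unique solution of
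$\sigma_{C_1}(p)^++\sigma_{C_2}(p)^+=1$.
\end{itemize}
Observations~\ref{ob:scale}--\ref{ob:costs} remain true.
\end{theorem}

Appendix~\ref{app:general} contains the proof.

\section{Impact of Competition}\label{sec:impact}

We return to the high SNR regime. The benchmark is a single decision maker
who chooses both leases and both prices to maximize $T=\pi_1+\pi_2$.

\subsection{The Coordinated Profit}

For arbitrary leases and prices, let $\theta_i=Q_i/D(p_i)$. By \eqref{eq:A}
and \eqref{eq:tie}, $\theta_1+\theta_2\le1$. The function $(q-C_1)D(q)$ has
its unique maximum at $q=1+C_1$. Since $C_iB_i\ge C_1Q_i$,
\[
\pi_i\le\theta_i(p_i-C_1)D(p_i)\le\theta_iD(1+C_1).
\]
Hence $T\le D(1+C_1)$. Equality holds for $B_1=D(1+C_1)$, $B_2=0$, and
$p_1=1+C_1$. It requires $\theta_1+\theta_2=1$, and $p_i=1+C_1$ whenever
$\theta_i>0$. We have proved the following.

\begin{theorem}\label{thm:co}
In the high SNR regime, the maximum coordinated profit is
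$T^{co}=Ge^{-2-C_1}$. Every optimum serves all users at the price $1+C_1$.
\end{theorem}

\subsection{Impact on the Operators' Profits}

Take any equilibrium of Game~\ref{game:leasing}, and put
\[
y=1+C_1-p^*,\qquad t=s_2.
\]
By \eqref{eq:pstar}, $C_1<p^*\le1+C_1$. Condition \eqref{eq:share} for
operator 1 therefore says $1-t\le1-y$, so $0\le y\le t$. For operator 2 it
gives $t(p^*-C_2)\ge t^2$. Since $D(p^*)=e^yT^{co}$,
\[
\frac{T}{T^{co}}=e^y\sum_i s_i(p^*-C_i)\ge e^y\bigl[(1-t)(1-y)+t^2\bigr].
\]
Expanding both sides verifies the identity
\begin{multline*}
(1-t)(1-y)+t^2=\frac34\left(1-y+\frac{y^2}{2}\right)\\
+\left(t-\frac12+\frac y4\right)^2+\frac{y^2}{16}+\frac{y(t-y)}{2}.
\end{multline*}
The last three terms are nonnegative, and $1-y+y^2/2\ge e^{-y}$ for $y\ge0$.
Therefore $T/T^{co}\ge3/4$.

For sharpness, take $C_1=\epsilon\in(0,1/2]$, $C_2=1/2$, and the equilibrium
with $\rho=1/2$. Its ratio is $e^{\epsilon}(3/4-\epsilon/2)$, which tends to
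$3/4$ as $\epsilon\to0$. This proves the next result.

\begin{theorem}\label{thm:loss}
In the high SNR regime, every equilibrium of Game~\ref{game:leasing} has
total profit at least $\frac34T^{co}$. The constant cannot be improved, even
within the low costs regime.
\end{theorem}

\subsection{Impact on the Users' Payoffs}

\begin{theorem}\label{thm:users}
In the high SNR regime, every user's payoff at an equilibrium of
Game~\ref{game:leasing} is at least its payoff under coordination. It is
strictly larger exactly when $C_2<1+C_1$.
\end{theorem}

Indeed, the payoff $g_ke^{-1-p}$ is strictly decreasing in $p$. By
\eqref{eq:pstar}, $p^*\le1+C_1$, with strict inequality exactly when
$C_2<1+C_1$.

\section{Conclusion and Future Work}\label{sec:conclusion}

The equilibrium characterization of \cite{DHS} follows from two facts. A
positive equilibrium price clears the market, and an active operator's share
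equals its margin unless the cap stops it from expanding. The second fact
also gives the sharp $25\%$ bound. With the rescaled margin
\eqref{eq:sigma}, the characterization extends to general SNR.

Like \cite{DHS}, we treat the cap on the total lease as part of the game.
Removing it would require mixed prices in the medium investment range, and we
make no claim about that larger game. Another question is the sharp profit
loss for general SNR, for which Theorem~\ref{thm:general} provides a starting
point.

\appendix

\subsection{Proof of Theorem~\ref{thm:pricing}}\label{app:pricing}

\subsubsection{Equilibria with a zero price}
Price zero earns nothing, so it is a best response for operator $i$ exactly
when no positive price brings any sales. By \eqref{eq:A}, this means that
$p_j=0$ and $B_j\ge D(0)$. Thus the only candidate is $(0,0)$, and it is an
equilibrium exactly when $\min(B_1,B_2)\ge D(0)=Ge^{-1}$. Its profits are
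$-C_iB_i<0$.

\subsubsection{Positive equilibrium prices clear the market}
Consider an equilibrium with both prices positive. Either operator could earn
positive revenue by undercutting, so $Q_1,Q_2>0$. If $p_i<p_j$, then $Q_j>0$
forces $B_i<D(p_i)$, and operator $i$ could sell all of $B_i$ at a slightly
higher price. Hence $p_1=p_2=p$.

If $S<D(p)$, then $(1-B_j/D(p))D(q)>B_i$ at $q=p$, and hence for $q$ slightly
above $p$. Again operator $i$ could sell all of $B_i$ at a higher price.

If $S>D(p)$, then by \eqref{eq:tie} some operator has $Q_i<B_i$. Also
$Q_i<D(p)$, because $Q_j>0$. Any price cut lifts its sales to at least
$\min(B_i,D(p))>Q_i$, so a small enough cut is profitable. Therefore
$S=D(p)$.

\subsubsection{When the clearing price is an equilibrium}
Let both operators charge $p>0$ with $D(p)=S$. Both sell out, so neither
gains from a lower price. By \eqref{eq:A}, a price $q\ge p$ earns operator
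$i$ the revenue
\[
\frac{B_i}{S}\,qD(q).
\]
This is maximized over $q\ge p$ at $q=p$ exactly when $p\ge1$, that is, when
$S\le D(1)=Ge^{-2}$. The profits are then \eqref{eq:profit}. \done

\subsection{Proof of Proposition~\ref{prop:share}}\label{app:share}

Fix $B_j$. The profit \eqref{eq:profit} is continuous in $B_i\ge0$, and for
$S>0$,
\[
\frac{\partial\pi_i}{\partial B_i}=p-C_i-s_i.
\]
As $B_i$ grows, $p$ falls and $s_i$ does not, so $\pi_i$ is concave. Hence
$B_i$ is optimal exactly when both of the following hold.
\begin{itemize}
\item Either $B_i$ cannot decrease ($s_i=0$) or the derivative is
nonnegative. Equivalently, $s_i\le(p-C_i)^+$.
\item Either $B_i$ cannot increase ($p=1$) or the derivative is nonpositive.
Equivalently, $p=1$ or $s_i\ge(p-C_i)^+$.
\end{itemize}
Together these are \eqref{eq:share}. \done

\subsection{Proof of Theorem~\ref{thm:leasing}}\label{app:leasing}

Adding \eqref{eq:share} over $i$ and using $C_1\le C_2$ gives
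\[
1\le\max(0,\;p-C_1,\;2p-C_1-C_2),
\]
with equality if $p>1$. In other words,
\[
p\ge\hat p:=\min\left(1+C_1,\frac{1+C_1+C_2}{2}\right),
\]
with equality if $p>1$. Thus $p=\max(1,\hat p)$, which is \eqref{eq:pstar}.

If $C_1+C_2\le1$, then $p^*=1$. At this price, \eqref{eq:share} says exactly
that $s_1\le1-C_1$ and $1-s_1\le1-C_2$. This is the low costs family with
$\rho=s_1$.

If $C_1+C_2>1$, then $p^*=\hat p>1$. At this price, \eqref{eq:share} says
exactly that $s_i=(\hat p-C_i)^+$. These shares equal $(1+C_j-C_i)/2$ when
$C_2-C_1\le1$, and $(1,0)$ otherwise. They add up to one, so they define the
unique equilibrium.

The stated leases and profits are $B_i=s_iD(p^*)$ and
$\pi_i=B_i(p^*-C_i)$. \done

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsubsection{Pricing}
We have $(pD(p))'=D(p)(1-\sigma_0(p))$, so the market revenue increases
strictly up to $p_{th}$ and decreases strictly afterwards.
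Appendix~\ref{app:pricing} used only this shape, with the peak at $1$, and
the fact that $D$ is positive, continuous, and strictly decreasing for $p>0$.
It therefore applies with $p_{th}$ in place of $1$. Since $D(0)=\infty$,
there is no equilibrium with a zero price.

\subsubsection{Leasing}
As before, $(0,0)$ is not an equilibrium, and we write $B_i=s_iD(p)$ with
$p\ge p_{th}$. The profit is continuous in $B_i\ge0$, since
$0<P(S)\le\ln(1+G/S)$. From $D'=-D/z^2$ we obtain
\[
\frac{\partial\pi_i}{\partial B_i}=p-C_i-s_iz^2
=z^2\bigl(\sigma_{C_i}(p)-s_i\bigr).
\]
The last factor decreases strictly in $B_i$, so the first-order conditions
are again necessary and sufficient. As in Appendix~\ref{app:share}, they read
\begin{equation}\label{eq:sharegen}
s_i\le\sigma_{C_i}(p)^+,\quad\text{with equality if }p>p_{th}.
\end{equation}
Let $\Phi=\sigma_{C_1}^++\sigma_{C_2}^+$. This function is continuous,
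nondecreasing, unbounded, and strictly increasing where it is positive.
Adding \eqref{eq:sharegen} over $i$ shows that the price must be
\begin{equation}\label{eq:pgen}
p^*=\min\{p\ge p_{th}:\Phi(p)\ge1\}.
\end{equation}
Since $\sigma_{C_i}(p_{th})=1-C_i/p_{th}<1$, we have $\Phi(p_{th})\ge1$
exactly when $C_1+C_2\le p_{th}$. In that case $p^*=p_{th}$, and
\eqref{eq:sharegen} gives the stated interval for $\rho=s_1$. Otherwise
$p^*>p_{th}$ and $\Phi(p^*)=1$, so \eqref{eq:sharegen} gives exactly one pair
of shares.

\subsubsection{The observations}
Neither \eqref{eq:sharegen} nor \eqref{eq:pgen} involves the users'
characteristics, which proves Observation~\ref{ob:scale}. The formulas after
\eqref{eq:z} give Observation~\ref{ob:users}. Raising $C_i$ weakly lowers
$\Phi$, and so weakly raises $p^*$. If $p^*>p_{th}$ and $s_i>0$, it makes
$\Phi$ smaller than $1$ at the old price, so the price rises strictly. The
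SNR $z/(1-z)$ is strictly increasing in the price and the payoff $g_k(1-z)$
is strictly decreasing, which proves Observation~\ref{ob:costs}. \done

\end{document}
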